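# The Limit of Accelerating Iterative Methods Using Polynomial Meta-solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned initial guess can be trained to minimize the error after a fixed number of iterations, or to minimize the number of iterations itself. Arisaka and Li separated these objectives with an example that has two tasks and one trainable parameter. We determine how far the second objective can go when the meta-solver is a polynomial of arbitrary degree and each task is governed by one eigenvalue. For every bounded eigenvalue density on a compact positive interval, we prove a lower bound on the expected number of iterations. It is attained up to a constant independent of the degree and the tolerance. If the density is also positive, error minimization is asymptotically suboptimal for every training horizon, once the tolerance is beyond the reach of Chebyshev approximation. For power-law distributions in the ill-conditioned limit, the bounds become explicit. In particular, log-uniform eigenvalues give a log-cosh law, while for uniformly distributed wave numbers no polynomial of fixed degree gives any acceleration.

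## 1 Introduction

Parameter studies and time-stepping schemes produce long sequences of related linear systems. In such a sequence, a trained model can supply the initial guess of an iterative solver. The benefit is the number of iterations saved, so it is natural to ask how many iterations a model of a given size can save.

Many such models are trained on the error after a fixed number of iterations, which we call the horizon [1]. Arisaka and Li [2] showed that this can be arbitrarily worse than minimizing the iteration count, and they later extended their training method to legacy solvers [3]. Related theory covers regret for relaxation factors [4], the storage required by warm starts [5], and the hardness of parameter tuning [6]. For polynomial methods, Chebyshev polynomials minimize the worst-case error [7], and orthogonal polynomials minimize the mean squared error [8]. Step sizes drawn from an arcsine law reproduce the Chebyshev rate [9, 10].

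These results do not give the smallest *expected iteration count*. This objective is nonconvex, and [2] minimizes it for two eigenvector tasks and a meta-solver with one parameter. The separation there needs extreme probabilities and amplitudes. It leaves open what larger models can achieve, and whether the advantage survives for ordinary distributions.

We answer both questions for polynomial meta-solvers in the same model. Our main tool is a decomposition of measures due to Buyarov and Rakhmanov [11, 12], which Beckermann and Kuijlaars [13] used to explain the superlinear convergence of conjugate gradients. To our knowledge, its connection with expected iteration counts is new. Our contributions are the following.

1. In Section 3.1, we determine the optimal expected iteration count for every bounded density, up to an additive constant that is uniform in the degree and the tolerance.
2. In Section 3.2, we show that the mismatch found in [2] occurs at large degree for every bounded positive density, even with the best horizon, whenever Chebyshev approximation cannot reach the tolerance.
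3. In Section 4, we treat power laws in the ill-conditioned limit. We find the exponent at which acceleration becomes impossible, and the sharp asymptotic advantage over the best horizon.

## 2 Problem Formulation

### 2.1 Polynomial Meta-solving

A task is described by an eigenvalue $\mu\in[a,b]$ with distribution $P$, where $0<a<b$. We write $\kappa=b/a$. The meta-solver leaves an initial relative residual $|p(\mu)|$, where $p$ belongs to
$$\Pi_n=\{p\in\mathbb R[\mu]:\ \deg p\le n,\ p(0)=1\}.$$
Each iteration multiplies the residual by $e^{-\gamma(\mu)}$, where $\gamma$ is positive, continuous and nondecreasing.

For a tolerance $\epsilon\in(0,1)$, put $t=\ln(1/\epsilon)$. The two losses of [2] are
$$\mathcal L_m(\mu;p)=e^{-2m\gamma(\mu)}p(\mu)^2,\qquad 
\mathcal L_\epsilon(\mu;p)=\frac{(t+\ln|p(\mu)|)_+}{\gamma(\mu)} .$$
As in the analysis of [2], the number of iterations is relaxed to a real number, and the cost of evaluating the meta-solver is not counted. Rounding up adds less than one iteration.

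It is convenient to weight tasks by their cost. Let $T=\mathbb E_P[1/\gamma]$, and let $\nu$ be the distribution of
$$y=a/\mu\in I:=[1/\kappa,1]$$
under the probability measure $dP/(T\gamma)$. The hardest task is $y=1$. The measure $\nu$ has a bounded density exactly when $P$ does.

**Definition 2.1 (Polynomial meta-solving problem).** Find $J_n^*(t)=\inf_{p\in\Pi_n}J(p)$, where
$$J(p)=\frac{\mathbb E_P[\mathcal L_\epsilon]}{T}=\int\bigl(t+\ln|p(a/y)|\bigr)_+\,d\nu(y).$$

The zero initial guess has $J=t$, so the best possible speed-up is $t/J_n^*(t)$. We write $p_{n,m}$ for the minimizer of $\mathbb E_P[\mathcal L_m]$ over $\Pi_n$.

**Example 1 (Eigenvector tasks).** Let $A$ be symmetric positive definite with diagonal entries $2$, and let $Af=\mu f$ with $\mu\le b<2$. The initial guess $q(A)f$ with $\deg q<n$ gives $p(\mu)=1-\mu q(\mu)$. The Jacobi method has $\gamma(\mu)=-\ln(1-\mu/2)$. This meta-solver includes $n$ steps with learned relaxation factors, and $n=1$ is the meta-solver analyzed in [2].

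Our lower bounds also apply when $f$ merely has a component of relative size at least $c$ at the eigenvalue $\mu$. In that case, $t$ is replaced by $t+\ln c$.

**Example 2 (Shifted Poisson equations).** Let $A=\operatorname{tridiag}(-1,2,-1)$ have size $N\ge2$, smallest eigenvalue $\mu_1$, and corresponding unit eigenvector $v_1$. Fix a unit vector $f$ with $f_1=\langle f,v_1\rangle\ne0$.

The task is to solve $(A+\beta\,\mathrm{Id})u=f$ for a random shift $\beta\ge0$. The Jacobi method stops when the residual norm is at most $\epsilon$. The meta-solver returns $\sum_{k<n}\beta^k w_k$, with trainable vectors $w_k\in\mathbb R^N$. We set $\mu=\mu_1+\beta$, take $a\ge\mu_1$, and put $\gamma(\mu)=\ln(1+\mu/(2-\mu_1))$.

Although all modes may be present in Example 2, it reduces to Definition 2.1.

**Proposition 2.2.** In Example 2, the smallest expected number of iterations lies between $T\,(J_n^*(t)+\ln|f_1|)$ and $T\,J_n^*(t)$.

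All proofs are in the appendices.

### 2.2 Layers of a Task Distribution

Let $S\subset\mathbb R$ be compact with positive logarithmic capacity, and let $\omega_S$ be its equilibrium measure. Define
$$G_S(z)=\int\ln|z-y|\,d\omega_S(y)-\ln\operatorname{cap}S,\qquad g_S=G_S(0).$$
By Frostman's theorem, $G_S\ge0$ everywhere, and $G_S=0$ on $S$ outside a set of capacity zero. Equilibrium measures give no mass to sets of capacity zero [14].

For $S=[u,v]$ with $u\ge0$, the measure $\omega_S$ is the arcsine law, the capacity is $(v-u)/4$, and
$$g_S=2\operatorname{artanh}\sqrt{u/v}.$$
This is the Chebyshev rate for condition number $v/u$.

We use the following known result.

**Lemma 2.3 (Buyarov and Rakhmanov [12]; see also [13]).** If a probability measure $\nu$ on a compact interval $I$ has a bounded density, then there are compact sets $S_r\subset I$ of positive capacity, decreasing in $r\in(0,1)$, such that
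$$\nu=\int_0^1\omega_{S_r}\,dr. \tag{1}$$

This is their representation formula for the continuous external field $\int\ln|\cdot-y|\,d\nu(y)$ on $I$. The equilibrium measure of mass $1$ in this field is $\nu$, and $S_r$ is the support of the one of mass $1-r$.

We call the sets $S_r$ the *layers* of $\nu$ and write $g(r)=g_{S_r}$.

## 3 The Optimal Number of Iterations

### 3.1 A Lower Bound and Its Attainment

On a single layer, a polynomial of degree $n$ can reduce the mean log-residual by at most $ng(r)$. One might expect that serving one layer well forces a loss on the others. Our main result shows that a single polynomial is essentially optimal for all layers together.

**Theorem 3.1.** Suppose that $\nu$ has a density bounded by $\Lambda$, and let
$$F_n(t)=\int_0^1\bigl(t-ng(r)\bigr)_+\,dr .$$
Then, for every $n\ge1$ and $t>0$,
$$F_n(t)\ \le\ J_n^*(t)\ \le\ F_n(t)+\tfrac12\ln\kappa+\tfrac\pi2\sqrt\Lambda . \tag{2}$$
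Furthermore, suppose that some layer $S_r$ is an interval with $\cosh(ng(r))=1/\epsilon$. Then the normalized Chebyshev polynomial $p$ of the interval $\{a/y:y\in S_r\}$ satisfies
$$J(p)\le F_n(t+\ln2). \tag{3}$$

We make three observations.

First, the lower bound holds for every polynomial. No surrogate loss, optimizer or amount of data can improve on it. In the situation of (3), it is sharp up to a factor of two in the tolerance.

Second, the construction picks one layer and solves its tasks almost without iterating. The remaining tasks are left to the solver. A smaller tolerance selects a smaller layer.

Third, $F_n(t)=nC(t/n)$, where
$$C(s)=\int_0^1(s-g(r))_+\,dr=\sup_{0<r<1}\Bigl(sr-\int_0^r g\Bigr).$$
The function $r\mapsto\int_0^r g$ is the exponent in the conjugate gradient bound of [13] for eigenvalue distribution $\nu$. The optimal cost of meta-solving is its Legendre transform.

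### 3.2 Comparison with Solution Error Minimization

We now let the degree and the number of required digits grow together, with $t=sn$. If $s<g_I$, the Chebyshev polynomial of $[a,b]$ needs no iterations for large $n$. The interesting range is therefore $s>g_I$.

**Theorem 3.2.** Suppose that $P$ has a density that is bounded and almost everywhere positive on $[a,b]$. Fix $s>g_I$ and let $t=sn$. For every fixed $m\ge0$,
$$\lim_{n\to\infty}J(p_{n,m})/n=s-g_I .$$
Moreover, even if the horizon is tuned for each $n$,
$$\liminf_{n\to\infty}\ \frac{\inf_{m\ge0}J(p_{n,m})}{J_n^*(t)}>1. \tag{4}$$

To leading order, a fixed horizon uses only the support of $P$. Inequality (4) shows that the mismatch of [2] needs neither outliers nor unequal amplitudes.

The proof identifies the cause. Every horizon places a positive fraction of the zeros of $p$ in each neighborhood of the hardest task. An asymptotically optimal polynomial places a vanishing fraction in a sufficiently small one.

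## 4 Explicit Examples

We now let $P$ have density proportional to $\mu^{\alpha-1}$ on $[a,1]$, where $\alpha<1$. The case $\alpha=0$ is log-uniform, as are the physical parameters in the experiments of [2]. Since small Poisson eigenvalues are proportional to squared wave numbers, $\alpha=1/2$ corresponds to a uniformly distributed wave number.

We take the ill-conditioned limit $a\to0$ in either example of Section 2.1. For fixed $n$ and $t$, the value $J_n^*(t)$ converges to its value for
$$d\nu_\alpha=(1-\alpha)\,y^{-\alpha}\,dy,\qquad 0<y\le1 ,$$
as shown in Appendix C. Both theorems below concern this limit model.

### 4.1 The Best Possible Speed-up

Let $\mathrm B$ denote the beta function.

**Theorem 4.1.** For $\nu=\nu_\alpha$, the following statements hold.

(i) If $\alpha=0$, then for all $n\ge1$ and $t>0$,
$$n\ln\cosh\frac tn\ \le\ J_n^*(t)\ \le\ n\ln\cosh\frac{t+\ln2}{n}.$$

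(ii) If $\alpha<1/2$, then as $t\to\infty$ and $t/n\to0$,
$$J_n^*(t)\sim \mathrm B\bigl(1-\alpha,\tfrac12\bigr)\;n\Bigl(\frac t{2n}\Bigr)^{2-2\alpha}.$$

(iii) If $1/2\le\alpha<1$, then $J_n^*(t)=t$ for all $n\ge1$ and $t>0$.

For log-uniform tasks and $\epsilon=10^{-6}$, part (i) places the best speed-up between $1.70$ and $1.85$ at degree $10$. At degree $100$, it lies between $13.1$ and $14.6$.

As $\epsilon\to0$ at fixed degree, the selected layer shrinks to the point $\mu=2a$. In Example 2, the construction then becomes a Taylor expansion at that point.

Below the threshold $\alpha=1/2$, the speed-up grows like $(n/t)^{1-2\alpha}$. From the threshold on, the zero initial guess is optimal.

### 4.2 The Advantage over the Best Horizon

Put $x=1/y$ and rescale the horizon. In the limit model, $p_{n,m}$ minimizes
$$\int_1^\infty e^{-2mx}p(x)^2x^{\alpha-1}\,dx$$
over $\Pi_n$, where $m>0$. With $t=sn$, define the advantage of iteration-count training by
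$$\mathcal A_\alpha(s)=\lim_{n\to\infty}\frac{\inf_{m>0}J(p_{n,m})}{J_n^*(sn)}.$$

**Theorem 4.2.** The limit exists for all $\alpha<1$ and $s>0$. It equals $1$ if $\alpha\ge1/2$. Otherwise, as $s\to0$,
$$\mathcal A_\alpha(s)\sim
\begin{cases}
4^{\alpha-1}/\alpha & \text{if } 0<\alpha<1/2,\\[2pt]
\frac14\ln(1/s) & \text{if } \alpha=0,\\[2pt]
M_\alpha\, s^{\alpha} & \text{if } \alpha<0,
\end{cases}$$
where
$$M_\alpha=\min_{c>1}\frac{c^{2-2\alpha}(2c-2)^{\alpha}}{2|\alpha|\,\mathrm B(1-\alpha,\frac12)} .$$

Thus the unbounded separation of [2] occurs for one fixed distribution with unit amplitudes, as the degree grows relative to the required accuracy. Within this family, it does so exactly when $\alpha\le0$. For log-uniform tasks, its growth is only logarithmic.

## 5 Conclusion

We determined the limit of iteration-count training for polynomial meta-solvers on tasks governed by one eigenvalue. For bounded densities, the optimal cost is an average of Chebyshev costs over the layers of the distribution, up to an additive constant. For power laws in the ill-conditioned limit, this gives a threshold for acceleration and the sharp advantage over error minimization. The lower bounds rely on the polynomial structure and do not cover general neural networks. Tasks with several independent parameters remain open.

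## Appendix A. Proofs in Section 2

We first describe a polynomial by its zeros. Every $p\in\Pi_n$ factors as
$$p(a/y)=\prod_{j=1}^n(1-\zeta_j/y),\qquad \zeta_j\in\mathbb C,$$
where $\zeta_j=0$ is allowed. Take any compact interval carrying $\nu$. Projecting $\zeta_j$ onto it does not increase $|y-\zeta_j|$ for $y$ in the interval. Hence, in minimizing $J$, we may assume that all $\zeta_j$ lie in that interval.

For a probability measure $\sigma$ on $[0,1]$, define
$$U_\sigma(y)=\int\ln|1-\zeta/y|\,d\sigma(\zeta),\qquad R_s(\sigma)=\int(s+U_\sigma)_+\,d\nu .$$
If $\sigma_p$ is the empirical distribution of the $\zeta_j$, then $J(p)=nR_{t/n}(\sigma_p)$.

**Lemma A.1.** Suppose that $\nu$ has a density in $L^q[0,1]$ for some $1<q<\infty$. Then $R_s(\sigma)$ is jointly continuous in $s$ and $\sigma$, with respect to weak convergence of measures. Moreover, $J_n^*(sn)/n\to\min_\sigma R_s(\sigma)$.

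*Proof.* Let $q'$ be the conjugate exponent. The map $\zeta\mapsto\ln|\cdot-\zeta|$ is continuous from $[0,1]$ to $L^{q'}[0,1]$, so it is a uniform limit of piecewise linear maps. Therefore $\sigma\mapsto U_\sigma$ is continuous into $L^{q'}$. Hölder's inequality gives the first claim.

The minimum exists by weak compactness. The second claim follows because every $\sigma$ is a weak limit of empirical distributions on $n$ points. ∎

*Proof of Proposition 2.2.* Work in an orthonormal eigenbasis of $A$, with eigenvalues $\mu_i$. The initial residual has components $f_i-(\mu_i+\beta)q_i(\beta)$, where $\deg q_i<n$. The first component equals $f_1p(\mu)$ for some $p\in\Pi_n$.

A Jacobi step multiplies component $i$ by $(2-\mu_i)/(2+\beta)$. This factor has modulus at most $e^{-\gamma(\mu)}$, with equality for $i=1$. The first component alone gives the lower bound, since $J_n^*$ is $1$-Lipschitz in $t$.

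Conversely, let $p$ have zeros $\mu_1+\beta_j\in[a,b]$, so that $\beta_j\ge0$. Choose $q_i$ such that the residual components are
$$f_i\prod_{j=1}^n\frac{\beta_j-\beta}{\beta_j+\mu_i}.$$
This is possible because the product equals $1$ at $\beta=-\mu_i$. Its modulus is at most $|p(\mu)|$, which gives the upper bound. ∎

## Appendix B. Proofs in Section 3

All sets $S$ below are compact subsets of $[0,1]$ with positive capacity. Fubini's theorem gives
$$\int U_\sigma\,d\omega_S=\int G_S\,d\sigma-g_S\ \ge\ -g_S . \tag{5}$$
This is the classical potential-theoretic argument for the optimality of the Chebyshev rate.

**Lemma B.1.** Suppose that $\nu\ge\int\omega_S\,d\lambda(S)$ for a positive measure $\lambda$ on a family of such sets. Then, for every $\sigma$,
$$R_s(\sigma)\ge\int(s-g_S)_+\,d\lambda(S).$$

*Proof.* By (5) and Jensen's inequality, $\int(s+U_\sigma)_+\,d\omega_S\ge(s-g_S)_+$. Integrate over $S$. ∎

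The next lemma shows that this bound is attained on nested sets.

**Lemma B.2.** Suppose that $0\notin S$. Let $E=\{1/y:y\in S\}$, and let $\sigma_S$ be the image of $\omega_E$ under inversion. Then
$$g_S+U_{\sigma_S}(y)=G_E(1/y)\ge0\qquad(y>0).$$
If $S'\supset S$ or $S'\subset S$, then
$$\int(g_S+U_{\sigma_S})\,d\omega_{S'}=(g_S-g_{S'})_+ .$$

*Proof.* By definition, $U_{\sigma_S}(y)=G_E(1/y)-G_E(0)$. Inversion between $S$ and $E$ preserves sets of capacity zero.

Let $S'\supset S$. Then $G_{S'}=0$ almost everywhere for $\sigma_S$, so (5) gives $\int U_{\sigma_S}\,d\omega_{S'}=-g_{S'}$. For $S'=S$, the left side is also $-G_E(0)$, since $G_E(1/y)=0$ almost everywhere for $\omega_S$. Hence $G_E(0)=g_S$. This proves the first identity. It also shows that the stated integral equals $g_S-g_{S'}$, which is therefore nonnegative.

If $S'\subset S$, the integrand vanishes almost everywhere for $\omega_{S'}$. The previous case, with the sets exchanged, gives $g_{S'}\ge g_S$. ∎

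*Proof of Theorem 3.1.* The lower bound follows from (1) and Lemma B.1.

**Optimization over measures.** Let $R(s)$ be the minimum of $R_s(\sigma)$ over probability measures on $I$. The function $R$ is nondecreasing and $1$-Lipschitz. It is convex because $R_s(\sigma)$ is jointly convex.

Lemma B.1 gives $R\ge C$. Applying Lemma B.2 to $S_r$ and integrating over the layers gives
$$R_{g(r)}(\sigma_{S_r})=C(g(r)). \tag{6}$$
Thus $R=C$ on the closure of the range of $g$. There are three kinds of remaining points.

- On a bounded gap of this closed set, $C$ is affine, so convexity gives $R\le C$.
- To the left of the set, $R=C=0$ by monotonicity.
- To the right of the set, $C$ has slope $1$, so the Lipschitz bound gives $R\le C$.

Therefore $R=C$ everywhere.

**Rounding to a polynomial.** Let $\sigma$ attain $R(t/n)$, and let $\zeta_j$ be its quantile of level $(j-\frac12)/n$. The function
$$D(\zeta)=\#\{j:\zeta_j\le\zeta\}-n\,\sigma((-\infty,\zeta])$$
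vanishes outside $I$ and satisfies $|D|\le1/2$. Put
$$\Delta(z)=\sum_j\ln|z-\zeta_j|-n\int\ln|z-\zeta|\,d\sigma(\zeta).$$
For complex $z\notin I$, integration by parts gives
$$\Delta(z)=\operatorname{Re}\int\frac{D(\zeta)}{z-\zeta}\,d\zeta .$$
In particular, $|\Delta(0)|\le\frac12\ln\kappa$.

For $\eta>0$, convolution with $y/(y^2+\eta^2)$ has norm at most $\pi$ on $L^2(\mathbb R)$, by Plancherel's theorem. Hence $\|\Delta(\cdot+i\eta)\|_2\le\pi/2$. As $\eta\downarrow0$, both terms of $\Delta$ converge monotonically to limits that are finite almost everywhere. Fatou's lemma gives $\|\Delta\|_{L^2(\mathbb R)}\le\pi/2$.

The polynomial defined by the $\zeta_j$ satisfies $\ln|p(a/y)|=nU_\sigma(y)+\Delta(y)-\Delta(0)$. By the Cauchy–Schwarz inequality,
$$J(p)\le nC(t/n)+|\Delta(0)|+\Bigl(\int\Delta^2\,d\nu\Bigr)^{1/2}\le F_n(t)+\tfrac12\ln\kappa+\tfrac\pi2\sqrt\Lambda .$$

**Interval layers.** Let $E=\{1/y:y\in S_r\}$, and let $\ell$ map $E$ affinely onto $[-1,1]$. With $T_n$ the Chebyshev polynomial, put $p(ax)=T_n(\ell(x))/T_n(\ell(0))$.

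For real $x$, we have $|T_n(\ell(x))|\le e^{nG_E(x)}$. Also, $|T_n(\ell(0))|=\cosh(ng(r))=e^t$. Hence Lemma B.2 and (6) give
$$J(p)\le n\int G_E(1/y)\,d\nu(y)=F_n(ng(r)).$$
Since $ng(r)=\operatorname{arccosh}e^t\le t+\ln2$, inequality (3) follows. ∎

The normal equations show that $p_{n,m}$ is the orthogonal polynomial of degree $n$ for the measure $\mu e^{-2m\gamma(\mu)}dP(\mu)$, normalized at $0$. We need three classical facts about the zeros of orthogonal polynomials. All measures are assumed to have infinite support and finite moments.

- **(Z1)** For a density that is almost everywhere positive on a compact interval, the empirical distribution of the zeros tends to the arcsine law (Erdős and Turán; see [15]).
- **(Z2)** Multiplying the measure by a positive nondecreasing function moves none of the ordered zeros to the left (Markov; see [16, Section 7.1]).
- **(Z3)** If the measure is multiplied by a linear function whose root lies to the left of the support, then the old and new zeros interlace [17, Section I.7].

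*Proof of Theorem 3.2.* For fixed $m$, (Z1) gives $\sigma_{p_{n,m}}\to\sigma_I$. Since $U_{\sigma_I}=-g_I$ on $I$, Lemma A.1 proves the first claim.

We next check that $C(s)>0$. Otherwise, some $\sigma$ satisfies $s+U_\sigma\le0$ almost everywhere on $I$. Integrating against $\omega_I$ contradicts (5), because $s>g_I$.

Define
$$\rho=\int_{\{g(r)<s\}}\omega_{S_r}\,dr,\qquad H(\zeta)=\int_{\{g(r)<s\}}G_{S_r}(\zeta)\,dr .$$
Then $\rho\neq0$, $\rho\le\nu$ and $H\ge0$. The function $H$ is finite and continuous on $[0,1]$, because $H(0)\le s$ and
$$H(\zeta)-H(0)=\int\ln|1-\zeta/y|\,d\rho(y).$$
By (5), every $\sigma$ satisfies
$$R_s(\sigma)\ge\int(s+U_\sigma)\,d\rho=C(s)+\int H\,d\sigma . \tag{7}$$

**Zeros at the hardest task are wasteful.** We show that $H(1)>0$. Let $\omega_\delta$ be the arcsine law on $[1-\delta,1]$, and put $u=1-y$. The quantity
$$\int\ln|\zeta-y|\,d\omega_\delta(\zeta)-\ln u$$
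equals $\ln(\delta/(4u))$ if $0<u\le\delta$. If $u>\delta$, it is at most $-\delta/(2u)$, by $\ln(1-z)\le-z$.

On $\{u\le\delta\}$, we may use either the density bound $\Lambda$ or the inequality $\ln z\le z$. Integrating against $\rho$ gives
$$\frac1\delta\Bigl(\int H\,d\omega_\delta-H(1)\Bigr)\le\frac14\min\Bigl\{\Lambda,\ \int_{u\le\delta}\frac{d\rho}{u}\Bigr\}-\frac12\int_{u>\delta}\frac{d\rho}{u}.$$
The right side is negative for small $\delta$, whether $\int d\rho/u$ is finite or infinite. Hence $H(1)>\int H\,d\omega_\delta\ge0$.

**Every horizon places zeros there.** Take any horizons $m_n$ and any subsequential weak limit $\sigma$ of $\sigma_{p_{n,m_n}}$. Since $\gamma$ is nondecreasing, (Z2) shows that the ordered zeros of $p_{n,m_n}$ are at most those of $p_{n,0}$. Therefore
$$\sigma([1-\delta,1])\ge\sigma_I((1-\delta,1])>0\qquad\text{for every }\delta>0 .$$
As $H$ is continuous and $H(1)>0$, inequality (7) gives $R_s(\sigma)>C(s)$.

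Choose horizons and a subsequence realizing the lower limit in (4), and pass to a weakly convergent subsequence. Lemma A.1 and $J_n^*(sn)/n\to C(s)>0$ complete the proof. ∎

## Appendix C. Proofs in Section 4

We first justify the limit model. For $a>0$, the density of $\nu$ on $[a,1]$ is proportional to $y^{-\alpha}\mu/\gamma(\mu)$, where $\mu=a/y$. In both examples, $\mu/\gamma(\mu)$ is uniformly bounded and tends to $2$ for each fixed $y$ as $a\to0$.

For $\zeta_j\in[0,1]$, the integrand of $J$ lies between $0$ and $t+n\ln(1/y)$. Dominated convergence therefore gives convergence of $J$ uniformly in the $\zeta_j$, and hence convergence of $J_n^*(t)$. Note also that $\nu_\alpha$ satisfies the assumption of Lemma A.1.

*Proof of Theorem 4.1.* Let $(X,Y,Z)$ be uniform on the unit sphere. By Archimedes' theorem, $X$ is uniform on $[-1,1]$ and $|Z|$ is uniform on $[0,1]$. Given $|Z|=r$, the variable $X$ has the arcsine law on $[-\sqrt{1-r^2},\sqrt{1-r^2}]$.

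**Part (i).** The variable $(1+X)/2$ has law $\nu_0$. This gives the layers
$$S_r=\Bigl[\frac{1-\sqrt{1-r^2}}2,\ \frac{1+\sqrt{1-r^2}}2\Bigr],\qquad g(r)=\operatorname{artanh}r,$$
which are the sets found in [11] for equally spaced nodes. Thus $C'(s)=\tanh s$ and $C(s)=\ln\cosh s$ for $s\ge0$.

Lemma B.1 gives the lower bound. Each layer avoids $0$, and $g$ takes every positive value. Hence the proof of (3) applies and gives the upper bound.

**Part (iii).** The variable $X^2$ has law $\nu_{1/2}$. Given $|Z|=r$, it has the arcsine law on $[0,1-r^2]$, for which $g_S=0$.

For $\alpha>1/2$, the function $y^{1/2-\alpha}$ is decreasing, so $\nu_\alpha$ is a mixture of rescaled copies of $\nu_{1/2}$. It is therefore also a mixture of arcsine laws on intervals starting at $0$. Lemma B.1 gives $J_n^*(t)\ge t$, and $p=1$ attains this value.

**Part (ii), upper bound.** Put $s=t/n$ and $s'=n^{-1}\operatorname{arccosh}e^t$, so that $s'\sim s$. Let $u=\tanh^2(s'/2)$ and $E=[1,1/u]$. Then $G_E(0)=s'$.

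As in the proof of (3), the Chebyshev polynomial of $E$ satisfies $J(p)\le n\int G_E(1/y)\,d\nu_\alpha$. We have $\nu_\alpha(1/y>x)=x^{\alpha-1}$ for $x\ge1$. Integration by parts gives
$$\frac{J(p)}n\le\int_{1/u}^\infty\frac{x^{\alpha-1}\,dx}{\sqrt{(x-1)(x-1/u)}}\le\frac{u^{1-\alpha}}{\sqrt{1-u}}\,\mathrm B\bigl(1-\alpha,\tfrac12\bigr),$$
where we used $x-1\ge(1-u)x$. Since $u\sim(s/2)^2$, this is the required bound.

**Part (ii), lower bound.** Fix $\eta\in(0,1/2)$. We mix the arcsine laws of intervals $[u,v]$. The endpoint $v$ is uniform on $[1-\eta,1]$. The endpoint $u\in(0,u_0)$ has weight $c_\eta u^{-\alpha-1/2}du$, where $u_0<\eta/2$ and
$$c_\eta=\frac{\pi(1-\alpha)\sqrt{1-2\eta}}{\mathrm B(\frac12-\alpha,\frac12)} .$$
The density of this mixture at $y$ is
$$\frac{c_\eta}\pi\int_0^{\min(y,u_0)}\frac{u^{-\alpha-1/2}}{\sqrt{y-u}}\,du\ \cdot\ \mathbb E\Bigl[\frac{\mathbf 1_{v>y}}{\sqrt{v-y}}\Bigr].$$

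For $y\le\eta$, the integral is at most $\mathrm B(\frac12-\alpha,\frac12)\,y^{-\alpha}$ and the expectation is at most $(1-2\eta)^{-1/2}$. The density is then at most $(1-\alpha)y^{-\alpha}$.

For $y>\eta$, the expectation is at most $2/\sqrt\eta$, and the integral tends to $0$ uniformly as $u_0\to0$. Hence the mixture is at most $\nu_\alpha$ when $u_0$ is small.

Decreasing $u_0$ further ensures $g_{[u,v]}\le2\sqrt u/(1-\eta)$. For small $s$, Lemma B.1 now gives
$$\frac{J_n^*(t)}n\ge c_\eta\int_0^{u_0}\Bigl(s-\frac{2\sqrt u}{1-\eta}\Bigr)_+u^{-\alpha-1/2}\,du
=\frac{c_\eta(1-\eta)^{1-2\alpha}}{(\frac12-\alpha)(1-\alpha)}\Bigl(\frac s2\Bigr)^{2-2\alpha}.$$
As $\eta\to0$, the coefficient tends to $\sqrt\pi\,\Gamma(1-\alpha)/\Gamma(\frac32-\alpha)=\mathrm B(1-\alpha,\frac12)$. ∎

For the last proof, we use the following known limit [18]. The zeros of the Laguerre polynomial $L_n$, divided by $n$, converge in distribution to the Marchenko–Pastur law
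$$d\chi(\xi)=\frac1{2\pi}\sqrt{\frac{4-\xi}{\xi}}\,d\xi,\qquad 0<\xi<4 .$$
Let $h(z)=\int\ln|1-z/\xi|\,d\chi(\xi)$. The Stieltjes transform of $\chi$ gives
$$h(z)=\frac z2\ \text{ on }[0,4],\qquad h'(z)=\frac{1-\sqrt{1-4/z}}2\ \text{ for real }z\notin[0,4].$$
In particular, $h(-\theta)\sim2\sqrt\theta$ as $\theta\downarrow0$.

*Proof of Theorem 4.2.*

**The limit for arbitrary horizons.** In the variable $z=2m(x-1)$, the polynomial $p_{n,m}$ is orthogonal for the weight $(z+2m)^\alpha e^{-z}$ on $[0,\infty)$.

Let $k\ge|\alpha|$ be an integer. By (Z2), its ordered zeros lie between those for the exponents $-k$ and $k$. By (Z3), their counting function therefore differs from that of $L_n$ by at most $k$, uniformly in $m$.

Consequently, if $2m_n/n\to\theta\in[0,\infty]$, then $\sigma_{p_{n,m_n}}$ tends to the law $\sigma^\theta$ of $\theta/(\theta+\xi)$ with $\xi\sim\chi$. Here $\sigma^0=\delta_0$ and $\sigma^\infty=\delta_1$.

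Put $K(\theta,s)=R_s(\sigma^\theta)$. By Lemma A.1 and the compactness of $[0,\infty]$, the function $K$ is continuous and
$$\mathcal A_\alpha(s)=\frac{\min_\theta K(\theta,s)}{\min_\sigma R_s(\sigma)} .$$
The denominator is positive by the lower bounds in the proof of Theorem 4.1 and monotonicity in $s$.

For $\alpha\ge1/2$, the denominator equals $s=K(0,s)$, so $\mathcal A_\alpha=1$. Assume from now on that $\alpha<1/2$. By the proof of Theorem 4.1(ii), the denominator is asymptotic to $\mathrm B(1-\alpha,\frac12)(s/2)^{2-2\alpha}$.

**The cost of a horizon.** For $0<\theta<\infty$,
$$U_{\sigma^\theta}(1/x)=h(\theta(x-1))-h(-\theta).$$
Put $d=h(-\theta)-s$. Integration by parts gives
$$K(\theta,s)=(-d)_++\theta^{1-\alpha}Q,\qquad Q=\int_{\{z>0:\ h(z)>d\}}h'(z)\,(\theta+z)^{\alpha-1}\,dz . \tag{8}$$
As $\theta,s\to0$, the domain of integration is $z>2d_+$. With $w=\theta+2d_+$, we obtain
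$$Q\sim\begin{cases}
\dfrac{4^{\alpha-1}}{\alpha}\,\mathrm B(1-\alpha,\tfrac12)&\text{if }\alpha>0,\\[4pt]
\tfrac12\ln(1/w)&\text{if }\alpha=0,\\[2pt]
w^\alpha/(2|\alpha|)&\text{if }\alpha<0 .
\end{cases} \tag{9}$$
For $\alpha\le0$, this follows from $Q=\frac12\int_w^{4+\theta}u^{\alpha-1}du+O(1)$. For $\alpha>0$, it follows from dominated convergence and
$$\int_0^\infty h'(z)z^{\alpha-1}dz=\frac1\alpha\int_4^\infty\frac{z^{\alpha-2}}{\sqrt{1-4/z}}\,dz=\frac{4^{\alpha-1}}\alpha\,\mathrm B\bigl(1-\alpha,\tfrac12\bigr).$$

**Optimizing the horizon.** Write $h(-\theta)=cs$. Then $\theta\sim(cs/2)^2$ whenever $\theta\to0$.

For fixed $c>1$, we have $w\sim2(c-1)s$. Substituting into (8) and (9) gives the claimed upper bounds. Here we let $c\downarrow1$ if $\alpha\ge0$, and minimize over $c$ if $\alpha<0$. In particular, $\min_\theta K(\theta,s)=o(s)$.

For the lower bounds, let $\theta$ be a minimizer. It is positive for small $s$, since $K(0,s)=s$. It tends to $0$, since $K$ is continuous and $K(\theta,0)>0$ for every $\theta\in(0,\infty]$. The first term of (8) forces $\liminf c\ge1$. Also $cs\to0$, so $w\le3cs$ for small $s$. We distinguish three cases.

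- If $\alpha>0$, then (8), (9) and $\liminf c\ge1$ give the matching lower bound directly.
- If $\alpha=0$, then $K\ge(1+o(1))\frac18(cs)^2\ln\frac1{3cs}$. The function $u^2\ln\frac1{3u}$ is increasing near $0$. Hence $K\ge(1+o(1))\frac18s^2\ln\frac1s$.
- If $\alpha<0$, then $K$ is at least a constant multiple of $(cs)^{2-\alpha}$. The upper bound $K=O(s^{2-\alpha})$ shows that $c$ is bounded. Along a subsequence with $c\to c_0\ge1$, we have $w/s\to2c_0-2$. Hence
$$\liminf\frac{K}{s^{2-\alpha}}\ge\frac{(c_0/2)^{2-2\alpha}(2c_0-2)^\alpha}{2|\alpha|},$$
where the right side is infinite for $c_0=1$.

Dividing by $\mathrm B(1-\alpha,\frac12)(s/2)^{2-2\alpha}$ proves the three formulas. ∎
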